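\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{method}{Method}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cost}{cost}
\begin{document}

\title{Convergence of multicriteria steepest descent on Riemannian manifolds of small aperture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known full convergence theorems for quasi-convex multicriteria steepest descent assume that some point dominates all the iterates, or that the iterates accumulate. We show that the shape of the manifold at infinity can make such assumptions unnecessary. Let $\Theta$ be the asymptotic angular diameter of the distance spheres of a complete $n$-manifold. If $\Theta<1/(n-1)$, the method with Armijo's rule converges for every continuously differentiable quasi-convex objective and every starting point, whatever the curvature. In nonnegative curvature $\Theta<\pi/(2(n-1))$ suffices, and this is sharp for surfaces. We also show that the first bound cannot be made independent of $n$, and that for $n\geq3$ the second cannot be raised to $\pi/2$, the threshold for convex objectives.
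\end{abstract}
{\bf Key words:} Steepest descent, Pareto optimality, Quasi-convexity, Totally convex sets, Ideal boundary, Geodesic loops.

\section{Introduction}
Let $M$ be a complete noncompact Riemannian manifold of dimension $n\geq 2$, let $F:M\to\mathbb R^m$ be continuously differentiable, and consider the problem
\begin{equation}\label{eq:problem}
\min_{p\in M}F(p)
\end{equation}
in the sense of Pareto. The steepest descent method of Fliege and Svaiter \cite{FS} was carried over to this setting by Bento, Ferreira and Oliveira \cite{BFO}. Building on Gra\~na Drummond and Svaiter \cite{GS}, they proved that the iterates $p^k$ converge to a Pareto critical point under three hypotheses: $F$ is quasi-convex, $M$ has nonnegative curvature, and the set
\[
U=\{p\in M: F(p)\preceq F(p^k),\ k=0,1,\ldots\}
\]
is nonempty.

Later work weakened the second hypothesis. Ferreira, Louzeiro and Prudente \cite{FLP} allow curvature bounded from below. Wang, Wang and Li \cite{WWL} need no curvature bound once the sequence has an accumulation point. Some form of the third hypothesis is always kept, and in $\mathbb R^n$ it has to be, as a linear function shows. It is an awkward hypothesis, since it concerns the output of the method. We ask: \emph{on which manifolds does it hold automatically, for every quasi-convex $F$ and every starting point?}

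Our answer uses a single number. Fix $o\in M$ and let $S_R$ be the set of points at distance $R$ from $o$. We define the \emph{aperture} of $M$ by
\begin{equation}\label{eq:aperture}
\Theta(M)=\liminf_{R\to\infty}\,2\arcsin\frac{\diam S_R}{2R}\in[0,\pi],
\end{equation}
where the diameter is measured with the distance of $M$. Euclidean space has aperture $\pi$. A paraboloid, or any manifold with a single cylindrical end, has aperture $0$. In nonnegative curvature, $\Theta(M)$ is the angular diameter of the ideal boundary.

We prove that the method always converges if $\Theta(M)<1/(n-1)$. On such manifolds both the second and the third hypotheses can be deleted. In nonnegative curvature it is enough that $\Theta(M)<\pi/(2(n-1))$. The reason is geometric: under either condition, every proper closed totally convex subset of $M$ with interior points is compact.

For convex objectives in nonnegative curvature the threshold is $\pi/2$ in every dimension. We include this for comparison. It is essentially a reformulation of results of Shiohama \cite{Sh} and Kasue \cite{Ka} on the properness of Busemann functions. Quasi-convex objectives turn out to behave differently. For each $n\geq3$ we find a nonnegatively curved metric on $\mathbb R^n$ for which the method converges on all convex problems, yet diverges on a smooth quasi-convex one. Without the sign condition on the curvature, divergence occurs at apertures of order $1/\sqrt n$.

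The closest earlier work on totally convex sets is that of Bangert \cite{Ba1,Ba2}. For nonnegatively curved planes our condition says that the total curvature exceeds $\pi$, a case that goes back to the geodesic loops of Cohn-Vossen \cite{CV}. We know of no earlier compactness theorem of this kind for $n\geq3$. Our proof adapts the induction over skeleta by which Rotman \cite{Ro} found, at each point of a closed $q$-manifold, a geodesic loop no longer than $2q$ times the diameter. It also uses a recurrence argument as in Yau \cite{Yau} and \cite{Ba1}. The nonnegatively curved example rests on the odd perturbations of the round sphere used by Balacheff, Croke and Katz \cite{BCK}.

Section~\ref{sec:prelim} collects the geometric results that we quote, and Section~\ref{sec:method} recalls the method. Section~\ref{sec:convex} proves the compactness of totally convex sets, from which Section~\ref{sec:conv} derives convergence. The divergent examples are in Section~\ref{sec:ex}, and Section~\ref{sec:final} states what remains open.

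\section{Preliminaries on Riemannian geometry}\label{sec:prelim}
This section fixes notation and states three classical results.

Throughout, $(M,g)$ is connected, complete and noncompact, of dimension $n\geq2$, with distance $d$ and sectional curvature $K$. We write $r=d(o,\cdot)$. If $a=d(o,o')$, the sphere of radius $R+a$ about $o'$ lies within distance $2a$ of $S_R$. Hence \eqref{eq:aperture} does not depend on $o$.

A set is \emph{totally convex} if it contains every geodesic segment, minimal or not, whose endpoints it contains. A \emph{ray} is a unit speed geodesic on $[0,\infty)$ all of whose segments are minimal. An unbounded closed totally convex set contains a ray from each of its points, obtained as a limit of minimal segments.

\begin{theorem}[Cheeger and Gromoll {\cite[Section 1]{CG}}]\label{th:CG}
Let $C$ be closed and totally convex, with nonempty interior $O$.
\begin{itemize}
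\item[i)] $O$ is totally convex and dense in $C$. For $y\in C$, the closure $T_yC$ of the set of initial velocities of geodesic segments in $C$ starting at $y$ is a convex cone.
\item[ii)] If $K\geq0$ and $C\neq M$, then $d(\cdot,\partial C)$ is concave along geodesics in $C$.
\end{itemize}
Moreover, if $K\geq0$, the Busemann function $\lim_{s\to\infty}(s-d(\cdot,\gamma(s)))$ of every ray $\gamma$ is convex.
\end{theorem}

For minimal unit speed geodesics $\sigma,\gamma$ starting at $o$, the \emph{comparison angle} $\theta(t,s)\in[0,\pi]$ is defined by $d(\sigma(t),\gamma(s))^2=t^2+s^2-2ts\cos\theta(t,s)$.

\begin{theorem}[Toponogov, see \cite{Sa}]\label{th:Top}
Let $K\geq0$. Then $\theta(t,s)$ is nonincreasing in each variable and is at most the angle between $\sigma'(0)$ and $\gamma'(0)$. Along each unit speed geodesic, $(r^2/2)''\leq1$ in the sense of distributions.
\end{theorem}

\begin{theorem}[Greene and Wu \cite{GW1,GW2}]\label{th:GW}
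\hfill
\begin{itemize}
\item[i)] Let $u,\lambda,\eta$ be continuous functions on $M$, with $\eta>0$. Suppose that $u''\geq\lambda$ in the sense of distributions along every unit speed geodesic. Then there is a smooth $\tilde u$ with $|\tilde u-u|\leq\eta$ and $\Hess\tilde u\geq(\lambda-\eta)g$.
\item[ii)] If $K>0$, then $M$ carries a smooth Lipschitz function with positive definite Hessian.
\end{itemize}
\end{theorem}

\section{The multicriteria problem and the steepest descent method}\label{sec:method}
Here we recall the method and reduce its convergence to the boundedness of the iterates.

Write $F=(f_1,\ldots,f_m)$, and let $\preceq$ be the componentwise order. A point $p$ is \emph{Pareto optimal} if $F(q)\preceq F(p)$ implies $F(q)=F(p)$. It is \emph{Pareto critical} if no $v\in T_pM$ satisfies $df_i(v)<0$ for all $i$. As in \cite{BFO}, $F$ is \emph{quasi-convex} if, on every geodesic segment, each $f_i$ is at most the larger of its values at the endpoints. Equivalently, all sublevel sets of each $f_i$ are totally convex.

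\begin{method}[\cite{BFO}]\label{method}
Choose $\beta\in(0,1)$ and $p^0\in M$. If $p^k$ is Pareto critical, stop. Otherwise let $v^k$ minimize $\max_i df_i(v)+\|v\|^2/2$ over $T_{p^k}M$, let $t_k$ be the largest $t\in\{1,1/2,1/4,\ldots\}$ such that
\[
F(\exp_{p^k}tv^k)\preceq F(p^k)+\beta t\,dF(v^k),
\]
and put $p^{k+1}=\exp_{p^k}t_kv^k$.
\end{method}

We regard a finite sequence as converging to its last term. By \cite[Sections 4 and 5.1]{BFO}, the method is well defined, $-v^k$ is a convex combination of the vectors $\grad f_i(p^k)$, and
\begin{equation}\label{eq:descent}
f_i(p^{k+1})\leq f_i(p^k)-\tfrac\beta2t_k\|v^k\|^2<f_i(p^k),\qquad i=1,\ldots,m.
\end{equation}
It is also shown there that every accumulation point is Pareto critical. The next lemma is known, see \cite{WWL}; we include its short proof.

\begin{lemma}\label{lem:bounded}
If $F$ is quasi-convex and $\{p^k\}$ is bounded, then $\{p^k\}$ converges to a Pareto critical point.
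\end{lemma}
\begin{proof}
Assume the sequence is infinite, and let $\bar p$ be an accumulation point. By \eqref{eq:descent}, $F(\bar p)\preceq F(p^k)$ for all $k$, and $\sum t_k^2\|v^k\|^2<\infty$. Let $u^k$ be the initial velocity of a minimal geodesic $[0,1]\to M$ from $p^k$ to $\bar p$. Quasi-convexity gives $df_i(u^k)\leq0$ for all $i$, so $\langle v^k,u^k\rangle\geq0$.

The curvature is bounded on bounded sets. Hence Hessian comparison and the first variation formula give a constant $L$ with
\[
d^2(p^{k+1},\bar p)\leq d^2(p^k,\bar p)-2t_k\langle v^k,u^k\rangle+Lt_k^2\|v^k\|^2\leq d^2(p^k,\bar p)+Lt_k^2\|v^k\|^2 .
\]
Thus $d(p^k,\bar p)$ converges. Its limit is $0$ because $\bar p$ is an accumulation point.
\end{proof}

\section{Compactness of totally convex sets}\label{sec:convex}
In this section $C\neq M$ is a closed totally convex set with nonempty interior $O$, and $o\in O$. We first show that a large enclosing hypersurface cannot be deformed into $O$ without crossing a certain point. We then construct such a deformation when $C$ is unbounded and the aperture is small.

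\subsection{Deforming a hypersurface into $O$}

\begin{lemma}\label{lem:obstruction}
There is $y_0\in M$ with the following property. Let $\Omega$ be a compact domain with smooth boundary $\Sigma$ and with $y_0$ in its interior. Then the inclusion of $\Sigma$ is not homotopic in $M\setminus\{y_0\}$ to a map into $O$.
\end{lemma}
\begin{proof}
Let $V$ be the set of unit vectors at points of $O$ whose geodesic is outside $C$ at some positive time. This set is open and nonempty. By total convexity, such a geodesic never returns to $C$.

Suppose all these geodesics are bounded in positive time. Then there is a closed ball such that the set $Z$ of unit vectors whose forward geodesic stays in the ball meets $V$ in a set of positive Liouville measure. The set $Z$ has finite measure and is forward invariant under the geodesic flow. By Poincar\'e recurrence, some vector of $V\cap Z$ returns to $V$ at arbitrarily large times, which is impossible.

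So there is an unbounded geodesic $\gamma:[0,\infty)\to M\setminus C$. Put $y_0=\gamma(0)$. Given a homotopy of $\Sigma$ in $M\setminus\{y_0\}$, choose $T$ such that $\gamma(T)$ lies outside $\Omega$ and outside the image of the homotopy. The arc $\gamma|_{[0,T]}$ has intersection number $1$ modulo $2$ with $\Sigma$, and the homotopy avoids its endpoints. Therefore the final map meets the arc, and its image is not contained in $O$.
\end{proof}

A \emph{path} is an $H^1$ map $[0,1]\to M$. A \emph{family} of paths is a continuous map from a compact space into the space of paths with the $H^1$ topology. Concatenation is written from left to right, and $c^{-1}$ is the reverse of $c$. The next lemma is Birkhoff's curve shortening.

\begin{lemma}\label{lem:birkhoff}
Every family of paths with endpoints in $O$ is homotopic, with fixed endpoints, to a family of paths in $O$. During the homotopy no path exceeds its initial length.
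\end{lemma}
\begin{proof}
All paths below stay in one compact set. Let $\iota>0$ be a lower bound for the injectivity radius on it. Suppose $c|_{[a,b]}$ has length less than $\iota$. To \emph{straighten} $c$ on $[a,b]$, replace $c|_{[a,s]}$ by the minimal geodesic with the same endpoints and let $s$ run from $a$ to $b$. This homotopy is continuous in $c$ and never exceeds the length or energy of $c$. It keeps a path in $O$ if the path starts out in $O$.

Choose $N$ such that every path of the family has length at most $\iota/3$ on each interval $[i/N,(i+1)/N]$, and straighten on these intervals. Let $B$ be the operation of straightening successively on $[(i-1)/N,(i+1)/N]$ for $i=1,\ldots,N-1$. It acts continuously on geodesic polygons with $N$ edges of length at most $\iota/3$, and it strictly lowers the energy unless the polygon is a geodesic.

Hence, for each polygon $c$ of the family, a subsequence of $B^jc$ converges to a geodesic with the same endpoints. That geodesic lies in $O$. The sets of parameters for which $B^jc$ lies in $O$ are therefore open, increase with $j$, and cover the parameter space. By compactness, one $j$ serves for the whole family.
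\end{proof}

We now adapt the induction of \cite{Ro}. It will be used with two different notions of length, so we state it in general terms. Let $E_0\subset\cdots\subset E_{n-1}$ be subsets of $M$, and let $x\in O\cap E_0$. For paths in $E_{n-1}$, let $\ell(c)$ be the integral of a continuous seminorm of $c'$. Let $\delta\geq0$ be a function on $E_{n-1}$ with $\delta(x)=0$ and $|\delta(c(1))-\delta(c(0))|\leq\ell(c)$ for all such paths. Put
\[
\cost(c)=\delta(c(0))+\ell(c).
\]
Deleting an initial part of a path does not increase its cost.

\begin{lemma}\label{lem:filling}
Let $\Sigma\subset E_0$ be a compact smooth hypersurface without boundary, and let $D,\varepsilon>0$. Assume that:
\begin{itemize}
\item[i)] each point of $\Sigma$ is joined to $x$ by a path in $E_0$ with $\ell\leq D$;
\item[ii)] for $j=1,\ldots,n-1$, every family of paths in $E_{j-1}$ from $O$ to $x$, of cost at most $2j(D+\varepsilon)-\varepsilon$, is homotopic with fixed endpoints to a family in $O$, through paths in $E_j$ of cost at most $2j(D+\varepsilon)$.
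\end{itemize}
Then the inclusion of $\Sigma$ is homotopic in $E_{n-1}$ to a map into $O$.
\end{lemma}
\begin{proof}
Triangulate $\Sigma$ smoothly, so finely that every affine segment $[y,z]$ in a simplex has $\ell\leq\varepsilon$. By induction on $j$, we construct a family of paths $s_q$ indexed by the points $q$ of the $j$-skeleton, with these properties:
\begin{itemize}
\item $s_q$ lies in $E_j$, starts in $O$, and has cost at most $2j(D+\varepsilon)+D$;
\item the endpoint $e(q)$ of $s_q$ lies in every simplex that contains $q$.
\end{itemize}
For vertices, take the paths from $x$ given by i).

Let $\Delta$ be a $j$-simplex with barycenter $b$, and let $\gamma$ be a path from $b$ to $x$ as in i). We contract the family $(s_q)_{q\in\partial\Delta}$ to a single path, in three stages.

First, prolong $s_q$ gradually along $[e(q),b]$, and then along a growing initial part of $\gamma$, run forward and back. This leads to $c_q\gamma^{-1}$, where $c_q=s_q[e(q),b]\gamma$. The path $c_q$ goes from $O$ to $x$ in $E_{j-1}$, and
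\[
\cost(c_q)\leq 2(j-1)(D+\varepsilon)+D+\varepsilon+D=2j(D+\varepsilon)-\varepsilon .
\]
Second, use ii) to deform the paths $c_q$ into paths $\tilde c_q$ in $O$, leaving the factor $\gamma^{-1}$ unchanged. Third, slide the initial point along $\tilde c_q$ to $x$. After a reparametrization, only $\gamma^{-1}$ is left.

At all stages the paths lie in $E_j$, start in $O$, end in $\Delta$, and have cost at most $2j(D+\varepsilon)+D$. Since $\Delta$ is the cone over $\partial\Delta$, the contraction extends the family to $\Delta$. This completes the induction.

The map $e:\Sigma\to\Sigma$ preserves each simplex, so it is homotopic to the identity. The paths $s_q$ give a homotopy in $E_{n-1}$ between $e$ and the map $q\mapsto s_q(0)\in O$.
\end{proof}

\subsection{Arbitrary curvature}

\begin{theorem}\label{th:free}
If $\Theta(M)<1/(n-1)$, then $C$ is compact.
\end{theorem}
\begin{proof}
Suppose $C$ is unbounded, and fix $\tau$ with $\Theta(M)<\tau<1/(n-1)$. There are arbitrarily large $R$ with $\diam S_R\leq\tau R$. Since $O$ is connected and unbounded, we can pick $x\in O\cap S_R$. Let $\Omega$ be a compact smooth domain that contains $\{r\leq R\}$ in its interior and lies in $\{r\leq R+1\}$.

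Apply Lemma~\ref{lem:filling} to $\Sigma=\partial\Omega$, with $\ell$ the usual length, $\delta=d(x,\cdot)$, $D=\tau R+1$ and $\varepsilon=1$. Let every $E_j$ be the closed ball $E$ about $x$ of radius $(n-1)(D+1)$. Minimal segments give i). Each point $y$ of a path $c$ ending at $x$ satisfies $2d(x,y)\leq\cost(c)$, so Lemma~\ref{lem:birkhoff} gives ii).

Thus $\Sigma$ can be deformed into $O$ within $E$. Since $(n-1)\tau<1$, for large $R$ the point $y_0$ is interior to $\Omega$ and lies outside $E$. This contradicts Lemma~\ref{lem:obstruction}.
\end{proof}

\subsection{Nonnegative curvature}
When $K\geq0$ we gain by measuring the angle that a path sweeps out as seen from $o$. In the next two lemmas we assume that $K\geq0$ and that $C$ is unbounded.

By Theorems~\ref{th:Top} and \ref{th:GW}, there is a smooth function $P$ with
\[
|P-r^2/2|\leq1,\qquad \Hess P\leq\Bigl(1+\frac1{1+r}\Bigr)g .
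\]
Outside a compact set, put $\rho=\sqrt{2P}$. Then $\rho-r\to0$ at infinity.

\begin{lemma}\label{lem:field}
We have $\|\grad\rho\|\to1$ at infinity. Moreover, there is a smooth vector field $X$, defined near the part of $C$ outside a compact set, with $\|X\|\leq1$ and $d\rho(X)\to1$ at infinity, whose forward trajectories from distant points of $O$ stay in $O$.
\end{lemma}
\begin{proof}
Let $r(y)=R$; the terms $o(1)$ refer to $R\to\infty$. Follow any unit speed geodesic from $y$, with initial vector $v$, for time $R/2$. It stays in $\{r\geq R/2\}$, so the Hessian bound gives
\[
R^2/8-1\leq R^2/2+1+(R/2)\,dP(v)+(1+o(1))R^2/8 .
\]
Hence $\|\grad P(y)\|\leq(1+o(1))R$.

Now let $y\in C$. We claim that some ray $\sigma\subset C$ from $o$ has $d(y,\sigma(R))=o(R)$, uniformly in $y$. Indeed, if $y_i\in C$ tend to infinity, then minimal segments from $o$ to $y_i$ subconverge to a ray in $C$. Their angles with this ray tend to $0$, and Theorem~\ref{th:Top} gives the claim.

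Choose $z\in O$ within distance $1$ of $\sigma(2R)$. A minimal segment from $y$ to $z$ has length $t=(1+o(1))R$ and stays in $\{r\geq R/2\}$. Its initial unit vector $v$ satisfies
\[
(3/2+o(1))R^2=P(z)-P(y)\leq t\,dP(v)+(1+o(1))t^2/2 .
\]
Thus $d\rho(v)\geq1-o(1)$. The same argument applies with $M$ in place of $C$, and this proves the first assertion.

Extend $v$ to a smooth unit field $V$ on a small neighborhood of $y$, on which $d\rho(V)\geq1-o(1)$ and $\exp(tV)\in O$. By total convexity, $V(y')\in T_{y'}C$ for all $y'\in C$ in that neighborhood. Patch these fields with a partition of unity to obtain $X$. The cones $T_{y'}C$ are convex, so $X(y')\in T_{y'}C$. By Nagumo's theorem \cite{Na}, a closed set is forward invariant under a smooth field that lies in its tangent cones. Hence forward trajectories from distant points of $C$ stay in $C$. The flow maps are open, so trajectories from $O$ stay in $O$.
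\end{proof}

Write $w^\perp$ for the component of $w$ orthogonal to $\grad\rho$. Define the \emph{angular length} of a distant path, and a family of annuli, by
\[
\alpha(c)=\int_0^1\frac{\|c'(t)^\perp\|}{\rho(c(t))}\,dt,\qquad A_\Lambda=\{R/\Lambda\leq\rho\leq\Lambda R\}.
\]

\begin{lemma}\label{lem:angle}
Let $0<a<b<\pi$ and $\Lambda\geq1$. There is $\Lambda'\geq\Lambda$ such that the following statements hold for all large $R$.
\begin{itemize}
\item[i)] A path with endpoints in $\{\rho=R\}$ and length at most $2R\sin(a/2)$ lies in $A_{\Lambda'}$ and has $\alpha<b$.
\item[ii)] Every family of paths in $A_\Lambda$ with endpoints in $O$ and $\alpha\leq a$ is homotopic with fixed endpoints to a family in $O$, through paths in $A_{\Lambda'}$ with $\alpha\leq b$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Along such a path $c$ we have $|\rho-R|\leq R\sin(a/2)+o(1)$, which gives the annulus. Consider the plane curve with polar coordinates $(\rho(c(t)),\alpha(c|_{[0,t]}))$. By Lemma~\ref{lem:field}, its length is at most $(1+o(1))2R\sin(a/2)$. Suppose it sweeps an angle of at least $b$. Then its initial and final arcs of angle $b/2$ each have length at least $R\sin(b/2)$. This is impossible for large $R$.

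ii) For $u\geq\rho(y)$, let $y^u$ be the point with $\rho=u$ on the trajectory of $\grad\rho/\|\grad\rho\|^2$ through $y$. If $J$ is tangent to a level set of $\rho$ and is carried by this flow, then
\[
\frac{d}{du}\log\|J\|=\frac{\Hess P(J,J)}{u\,\|\grad\rho\|^2\|J\|^2}\leq\frac{1+o(1)}u .
\]
Consequently, replacing a path $c(t)$ by $c(t)^{u(t)}$ multiplies its angular speed by at most $1+o(1)$, provided that the ratio $u(t)/\rho(c(t))\geq1$ stays bounded.

Put $R'=\Lambda R/\cos(a/2)$. For a path $c$ of the family, let $\tau_0$ and $\tau_1$ be the trajectories of $X$ from $c(0)$ and $c(1)$ up to the level $\rho=R'$. They lie in $O$ and depend continuously on $c$. Their angular lengths are $o(1)$, because $\|X^\perp\|\to0$ and they take time $O(R)$. By inserting backtracks, we deform $c$ into $\tau_0\hat c\,\tau_1^{-1}$, where $\hat c=\tau_0^{-1}c\,\tau_1$. It remains to deform $\hat c$ into $O$ with fixed endpoints.

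Define
\[
\theta(t)=\alpha(c|_{[0,t]})+t\,(a-\alpha(c)),\qquad u(t)=\frac{\Lambda R}{\cos(\theta(t)-a/2)} .
\]
The plane curve with polar coordinates $(u,\theta)$ runs along a chord of length $2R'\sin(a/2)$. Also $u(0)=u(1)=R'$ and $u(t)\geq\rho(c(t))$. Push the two outer pieces of $\hat c$ out to the level $R'$, and push $c(t)$ out to $c(t)^{u(t)}$, interpolating the values of $\rho$ linearly. This homotopy fixes the endpoints, is continuous in $c$, and keeps $\alpha\leq a+o(1)$.

After the push, the outer pieces have length $o(R)$. The middle piece has length at most
\[
(1+o(1))\int_0^1\sqrt{u'^2+u^2\theta'^2}\,dt=(1+o(1))\,2R'\sin(a/2).
\]
Fix $a<a_1<a_2<b$. For large $R$ the total length is at most $2R'\sin(a_1/2)$. Now apply Lemma~\ref{lem:birkhoff}. By i), used with $R',a_1,a_2$, all the resulting paths have $\alpha<a_2$ and lie in an annulus $A_{\Lambda'}$ with $\Lambda'$ independent of $R$. Restoring $\tau_0$ and $\tau_1^{-1}$ adds only $o(1)$ to $\alpha$.
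\end{proof}

\begin{theorem}\label{th:nonneg}
If $K\geq0$ and $\Theta(M)<\pi/(2(n-1))$, then $C$ is compact.
\end{theorem}
\begin{proof}
Suppose $C$ is unbounded. Choose $a$, $D$ and $\varepsilon>0$ with $\Theta(M)<a<D$ and $2(n-1)(D+\varepsilon)<\pi$. For large $R$, the set $\Sigma=\{\rho=R\}$ is a smooth hypersurface. It bounds the compact domain $\{P\leq R^2/2\}$ and lies within distance $2$ of $S_{R-1}$. So there are arbitrarily large $R$ with $\diam\Sigma\leq2R\sin(a/2)$. Pick $x\in O\cap\Sigma$.

We use Lemma~\ref{lem:filling} with $\ell=\alpha$, $\delta=0$ and $E_j=A_{\Lambda_j}$. Part i) of Lemma~\ref{lem:angle}, applied to minimal segments, provides $\Lambda_0$ and the first hypothesis. Part ii), applied to the angles $2j(D+\varepsilon)-\varepsilon$ and $2j(D+\varepsilon)$, provides $\Lambda_1,\ldots,\Lambda_{n-1}$ in turn, and the second hypothesis.

Hence $\Sigma$ can be deformed into $O$ within $A_{\Lambda_{n-1}}$. The constants $\Lambda_j$ do not depend on $R$, so this contradicts Lemma~\ref{lem:obstruction} when $R$ is large.
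\end{proof}

\section{Convergence analysis}\label{sec:conv}
We now apply these results to Method~\ref{method}. We first record the simpler case of a function that has no maximum. Its proof is the classical argument for Busemann functions; compare \cite{Ka,Sh}.

\begin{proposition}\label{pr:nomax}
Let $K\geq0$ and $\Theta(M)<\pi/2$. If $f$ is continuous and quasi-convex and does not attain its supremum, then $\{f\leq a\}$ is compact for every $a<\sup f$.
\end{proposition}
\begin{proof}
Otherwise $\{f\leq a\}$ contains a ray $\sigma$, and we may take $o=\sigma(0)$. Let $a<a_j<\sup f$ with $a_j\to\sup f$, and put $C_j=\{f\leq a_j\}$. Let $\gamma_j$ be a shortest segment from $o$ to $\partial C_j$, of length $l_j$. Since the supremum is not attained, $l_j\to\infty$.

The function $d(\sigma(t),\partial C_j)$ is concave and nonnegative on $[0,\infty)$, hence nondecreasing. So it is at least $l_j$, and $d(\sigma(t),\gamma_j(s))\geq s$ for $s\leq l_j$. A limit ray $\gamma$ of the $\gamma_j$ satisfies $d(\sigma(t),\gamma(s))\geq s$ for all $s,t$. This means that $\cos\theta(t,s)\leq t/(2s)$. By Theorem~\ref{th:Top}, $\theta(R,R)\geq\lim_{s\to\infty}\theta(R,s)\geq\pi/2$ for all $R$. Thus $\Theta(M)\geq\pi/2$, a contradiction.
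\end{proof}

\begin{theorem}\label{th:main}
Let $F:M\to\mathbb R^m$ be continuously differentiable and quasi-convex. Assume one of the following:
\begin{itemize}
\item[i)] $\Theta(M)<1/(n-1)$;
\item[ii)] $K\geq0$ and $\Theta(M)<\pi/(2(n-1))$;
\item[iii)] $K\geq0$, $\Theta(M)<\pi/2$, and some $f_i$ does not attain its supremum.
\end{itemize}
Then problem \eqref{eq:problem} has a Pareto optimal point. For every $p^0\in M$ and $\beta\in(0,1)$, the sequence generated by Method~\ref{method} converges to a Pareto critical point. In particular, $U\neq\emptyset$.
\end{theorem}
\begin{proof}
We may assume that $F$ is not constant. Let $f$ be a nonconstant component, chosen in case iii) so that it has no maximum. By Theorem~\ref{th:free}, Theorem~\ref{th:nonneg} or Proposition~\ref{pr:nomax}, the set $\{f\leq a\}$ is compact whenever $\inf f<a<\sup f$.

Take $q$ in such a set. Then $\{p:F(p)\preceq F(q)\}$ is compact, and a minimizer of $f_1+\cdots+f_m$ on it is Pareto optimal.

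If $\{p^k\}$ is infinite, \eqref{eq:descent} gives $f(p^2)<f(p^1)<f(p^0)$. Hence $\{f\leq f(p^1)\}$ is compact, and it contains $p^k$ for all $k\geq1$. Lemma~\ref{lem:bounded} gives convergence, and the limit belongs to $U$.
\end{proof}

\begin{corollary}\label{cor:convex}
If $K\geq0$ and $\Theta(M)<\pi/2$, then Method~\ref{method} converges from every starting point for every continuously differentiable convex $F$.
\end{corollary}
\begin{proof}
A convex function that is bounded above is constant on each complete geodesic. So either $F$ is constant or case iii) applies.
\end{proof}

\section{Examples}\label{sec:ex}
The examples below limit possible improvements of Theorem~\ref{th:main}. Each has a single criterion $f$, and $F=(f,\ldots,f)$ gives the same iterates for any $m$. We use the following consequence of Section~\ref{sec:method}: if $\{f\leq f(p^0)\}$ contains no critical point, then $\{p^k\}$ is infinite and leaves every compact set. In that case we say that the method \emph{diverges}.

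\subsection{Aperture larger than $\pi/2$}

\begin{proposition}\label{pr:wide}
If $K>0$ and $\Theta(M)>\pi/2$, there is a smooth convex function on $M$ for which Method~\ref{method} diverges from every starting point.
\end{proposition}
\begin{proof}
Fix $\theta_0$ with $\pi/2<\theta_0<\Theta(M)$. Join $o$ by minimal segments to two points that realize $\diam S_R$, and let $R\to\infty$. By Theorem~\ref{th:Top}, we obtain rays $\sigma,\gamma$ with $\theta(t,s)\geq\theta_0$ for all $t,s$. The Busemann function $b$ of $\gamma$ then satisfies $b(\sigma(t))\leq t\cos\theta_0$.

Add to $b$ a small positive multiple of the function in Theorem~\ref{th:GW} ii). The sum is still unbounded below. By Theorem~\ref{th:GW} i), it is within distance $1$ of a smooth convex function. That function is unbounded below, so it has no critical point.
\end{proof}

Convex hyperboloids of revolution have $K>0$ and realize every aperture in $(0,\pi)$. So the constant $\pi/2$ is sharp in Corollary~\ref{cor:convex} and in case iii) of Theorem~\ref{th:main}. It is also sharp in case ii) when $n=2$.

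\subsection{Manifolds with a conical end}
The remaining examples are smooth metrics on $\mathbb R^n$ which, in polar coordinates $(r,\omega)$, have the form
\begin{equation}\label{eq:conical}
g=dr^2+k_r,\qquad \partial_rk_r>0\ \text{ for } r>0,\qquad k_r=(r+r_0)^2h\ \text{ for } r\geq R_0 .
\end{equation}
Here $h$ is a metric on $S^{n-1}$. Geodesics in the conical part develop onto straight lines and project to geodesics of $h$. In particular, $\Theta(\mathbb R^n,g)\leq\diam h$.

Along a unit speed geodesic that misses the origin, let $\vartheta$ be the angle with $\partial_r$. Then
\begin{equation}\label{eq:radial}
r'=\cos\vartheta,\qquad r''=\tfrac12\,\partial_rk_r(\omega',\omega').
\end{equation}
So $r$ is convex, and on bounded sets $r''$ is at least a positive multiple of $1-r'^2$. It follows that $r\to\infty$ in both directions along every complete geodesic. Hence $\omega$ has two limits, which we call the \emph{ends} of the geodesic. For geodesics that meet a fixed compact set, $\omega$ is uniformly within $O(1/r)$ of the corresponding end. The ends therefore depend continuously on the initial vector. They also depend continuously on $g$ in the smooth topology, as long as $R_0$ is fixed.

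A \emph{loop} at $\xi$ will mean a nonconstant geodesic segment with both endpoints at $\xi$.

\begin{lemma}\label{lem:cone}
Let $g$ be as in \eqref{eq:conical}, and let $\xi\in S^{n-1}$. Suppose that:
\begin{itemize}
\item[a)] $h$ has no loop at $\xi$ of length at most $\pi$;
\item[b)] no complete geodesic of $g$ has both ends equal to $\xi$.
\end{itemize}
Then there is a smooth quasi-convex function for which Method~\ref{method} diverges from a nonempty open set of starting points.
\end{lemma}
\begin{proof}
Put $W(\delta)=\{r>1/\delta,\ d_h(\omega,\xi)<\delta\}$. Fix $\delta_0$ so small that $W(\delta_0)$ lies in the conical part, and that $d_h(\cdot,\xi)^2$ is smooth with Hessian at least $h$ on the ball of radius $\delta_0$.

We claim that, for some $\delta<\delta_0$, every geodesic segment with endpoints in $W(\delta)$ lies in $W(\delta_0)$. If not, take counterexamples with $\delta\to0$. If infinitely many of them meet $\{r\leq R_0\}$, they subconverge to a complete geodesic with both ends $\xi$, contrary to b).

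So we may assume that they lie in the cone. They project to geodesics of $h$ of lengths $l_i<\pi$, whose endpoints tend to $\xi$. By a), $l_i\to0$. On the $i$th segment, $r+r_0$ is at least $\cos(l_i/2)$ times its smaller endpoint value. Thus the segments eventually lie in $W(\delta_0)$, and the claim follows.

On $W(\delta_0)$ define
\[
u=(r+r_0)\,w(\omega),\qquad w=-1+\Lambda\,d_h(\cdot,\xi)^2,\qquad \Lambda=1+4\delta^{-2}.
\]
The Hessian of $u$ has $\partial_r$ in its kernel. On the other directions it equals $(r+r_0)(\Hess_hw+wh)\geq0$, so $u$ is convex. For large $b$, the set $\{u\leq-b\}$ is closed in $\mathbb R^n$ and contained in $W(\delta)$.

Let $\chi$ be smooth, with $\chi'>0$ on $(-\infty,-b)$ and $\chi=0$ on $[-b,\infty)$. Put $f=\chi\circ u$ on $W(\delta_0)$ and $f=0$ elsewhere. Then $f$ is smooth and $f\leq0$. A segment with $f<0$ at both endpoints lies in $W(\delta_0)$, where $u$ is convex. Hence $f$ is quasi-convex. Finally, $\partial_rf=\chi'(u)w\neq0$ on $\{f<0\}$, so the method diverges from each point of this set.
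\end{proof}

\subsection{Divergence below $\pi/2$ in nonnegative curvature}
Let $g_0$ be the unit round metric on $S^{n-1}\subset\mathbb R^n$, with $n\geq3$. Put
\[
\psi(x)=x_1^3+x_2^5,\qquad m_\varepsilon=(1+\varepsilon\psi)^2g_0 .
\]
The next lemma is a first order version of the construction in \cite{BCK}.

\begin{lemma}\label{lem:odd}
There are $c,c'>0$ such that, for small $\varepsilon>0$, we have $\diam m_\varepsilon\leq\pi-c\varepsilon$, and every loop of $m_\varepsilon$ has length at least $2\pi-c'\varepsilon^2$.
\end{lemma}
\begin{proof}
A loop of length at most $2\pi$ is $O(\varepsilon)$-close in $C^1$ to an arc of a great circle. Its length is bounded below by the injectivity radius, and must therefore be $2\pi+O(\varepsilon)$. After reparametrization it is $O(\varepsilon)$-close in $C^1$ to a full great circle with the same base point. By the first variation formula, its round length is $2\pi+O(\varepsilon^2)$. The odd function $\psi$ has integral zero over the great circle, so the $m_\varepsilon$-length is also $2\pi+O(\varepsilon^2)$.

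For orthonormal $q,v$, put $I(q,v)=\int_0^\pi\psi(q\cos s+v\sin s)\,ds$. This is odd in $v$, and we claim that it is never linear in $v$. If $q=\pm e_2$, it equals $4v_1^3/3$. Otherwise, take a great circle in $q^\perp$ on which $v_2\not\equiv0$. There $I(q,\cdot)$ is a trigonometric polynomial of degree exactly five. It follows that for all $q$ and $w\perp q$ there is a unit vector $v\perp q$ with $I(q,v)-\langle w,v\rangle<0$.

Suppose the diameter bound fails for every $c$. Then there are $\varepsilon_i\to0$ and points $q_i,q_i'$ at $m_{\varepsilon_i}$-distance at least $\pi-o(\varepsilon_i)$. Their round distance is $\pi-O(\varepsilon_i)$. Passing to a subsequence, $q_i\to q$ and $(q_i+q_i')/\varepsilon_i\to w\perp q$. Choose $v$ as above, and unit vectors $v_i\perp q_i$ tending to $v$. The two round segments from $q_i$ to $v_i$ and from $v_i$ to $q_i'$ have total $m_{\varepsilon_i}$-length
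\[
\pi+\varepsilon_i\bigl(I(q,v)-\langle w,v\rangle\bigr)+o(\varepsilon_i).
\]
This is a contradiction.
\end{proof}

\begin{theorem}\label{th:separation}
For each $n\geq3$, there is a complete metric on $\mathbb R^n$ with $K\geq0$ and $\Theta<\pi/2$, and a smooth quasi-convex function for which Method~\ref{method} diverges from a nonempty open set. For this metric the method converges on every continuously differentiable convex problem.
\end{theorem}
\begin{proof}
Let $\kappa=\pi/(2\pi-\varepsilon^{3/2})$. By Lemma~\ref{lem:odd}, for small $\varepsilon>0$ the metric $h=\kappa^2m_\varepsilon$ has diameter less than $\pi/2$ and no loop of length at most $\pi$.

Choose a smooth nonincreasing function $\zeta_1$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Choose a smooth function $\zeta_2$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Define $\varphi$ and $g$ by
\[
\varphi(0)=0,\qquad\varphi'=\kappa+(\cos r-\kappa)\zeta_1,\qquad g=dr^2+\varphi^2(1+\varepsilon\zeta_2\psi)^2g_0 .
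\]
For small $\varepsilon$ we have $\kappa<\cos1$. So $\varphi$ is concave, $\kappa\leq\varphi'\leq1$, and $g$ has the form \eqref{eq:conical} with $R_0=1$.

On $\{r\leq1/2\}$, the metric $g$ is a small perturbation of a metric of curvature $1$. On $\{r\geq1/2\}$ it is the warped product $dr^2+\varphi^2m_\varepsilon$. There $\varphi''\leq0$, and $\varphi'^2\leq\cos^2(1/2)$ is less than the curvature $1+O(\varepsilon)$ of $m_\varepsilon$. Hence $K\geq0$ everywhere.

We check b) of Lemma~\ref{lem:cone}, for any $\xi$. A complete geodesic in the warped region projects to a geodesic of $m_\varepsilon$. By \eqref{eq:radial}, the projection has length
\[
\int_0^\pi\frac{d\vartheta}{\varphi'(r)}\in[\pi,\pi/\kappa].
\]
It is therefore not a loop.

Next consider the geodesics that meet $\{r\leq1/2\}$, first for $\varepsilon=0$. Those through the origin have antipodal ends. The others project into a great circle and sweep the angle given by the same integral. This angle lies in $[\pi,2\pi)$, since $\varphi'\geq1/2$ everywhere and $\varphi'>1/2$ on part of the geodesic. In both cases the two ends are distinct. By compactness, they remain distinct for small $\varepsilon$.

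Lemma~\ref{lem:cone} and Corollary~\ref{cor:convex} now give the two assertions.
\end{proof}

\subsection{Dependence on the dimension}
The last example collapses the boundary of a regular simplex to a point. It exploits the large ratio of width to inradius of the simplex, which is the extremal case of Steinhagen's inequality \cite{St}. Replacing a wall by a steep potential is a standard device in the study of billiards \cite{BG}.

\begin{lemma}\label{lem:simplex}
For each $q\geq2$ and $\varepsilon>0$, there are a smooth metric on $S^q$ of diameter at most $2+\varepsilon$ and a point $\xi$ at which every loop has length at least $2\sqrt q-\varepsilon$.
\end{lemma}
\begin{proof}
Let $\Delta\subset\mathbb R^q$ be a regular simplex with center $0$ and inradius $1$, and let $H$ be its support function. Its vertices $v_i$ have norm $q$. For a unit vector $e$, the numbers $\langle v_i,e\rangle$ have mean $0$ and variance $q$. The range of a set of numbers is at least twice its standard deviation, so
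\begin{equation}\label{eq:width}
H(e)+H(-e)\geq2\sqrt q .
\end{equation}

Fix a small $\eta>0$ and a smooth convex body $B$ with $\Delta\subset B\subset(1+\eta)\Delta$. Let $t$ be the Euclidean distance to $B$. Let $\nu(t)$ be smooth and nonincreasing, equal to $1$ near $t=0$ and to $\eta$ for $t\geq\eta$. Give $\{t\leq2\eta\}$ the metric $\nu(t)^2|dx|^2$.

On the collar outside $B$, this metric has the form $d\tau^2+\tilde k_\tau$, where $d\tau=\nu\,dt$ and the $\tilde k_\tau$ are metrics on $\partial B\cong S^{q-1}$. Continue this family over a further interval of length $\eta$, so that near the final value $\tau_1$ it equals $(\tau_1-\tau)^2$ times the round metric. This closes the manifold smoothly at a point $\xi$. Every point is within $1+4\eta$ of $\xi$, so the diameter is at most $2+8\eta$.

Geodesics leave $\xi$ along the $\tau$-lines. Thus a loop at $\xi$ contains an arc $x:[s_0,s_2]\to\{t\leq\eta\}$ that has $t=\eta$ at both endpoints and meets $B$ at some time $s_1$. Parametrize it by Euclidean arc length and put $Q=\nu x'$. The geodesic equation reads
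\[
Q'=-\mu N,\qquad \mu=-\nu'(t)\geq0,
\]
where $N$ is the outer unit normal of $B$ at the point nearest to $x$. Wherever $\mu>0$, we have $\langle N,x\rangle\geq H(N)$. Also $|Q(s_0)|=|Q(s_2)|=\eta$ and $|Q(s_1)|=1$. Integrating by parts and using the sublinearity of $H$, we find that the arc has length
\begin{align*}
\int_{s_0}^{s_2}\langle Q,x'\rangle\,ds&=\int_{s_0}^{s_2}\mu\langle N,x\rangle\,ds+O(\eta)\\
&\geq H\bigl(Q(s_0)-Q(s_1)\bigr)+H\bigl(Q(s_1)-Q(s_2)\bigr)-O(\eta)\\
&\geq H(-Q(s_1))+H(Q(s_1))-O(\eta).
\end{align*}
The implied constants depend only on $q$. By \eqref{eq:width}, it suffices to take $\eta$ small.
\end{proof}

\begin{theorem}\label{th:dimension}
For each $n\geq3$ and $\theta_0>\pi/\sqrt{n-1}$, there is a complete metric on $\mathbb R^n$ with bounded curvature and $\Theta<\theta_0$, and a smooth quasi-convex function for which Method~\ref{method} diverges from a nonempty open set.
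\end{theorem}
\begin{proof}
Rescaling the metric of Lemma~\ref{lem:simplex}, we obtain a metric $h$ on $S^{n-1}$ with $\diam h<\theta_0$ and no loop at $\xi$ of length at most $\pi$.

Choose a smooth family of metrics $h_s$, with $h_s=g_0$ for $s\leq0$ and $h_s=h$ for $s\geq1$, none of which has such a loop at $\xi$. To get one, first enlarge $g_0$ by a large constant factor, then interpolate linearly to the same multiple of $h$, and finally shrink to $h$. Put
\[
g=dr^2+r^2h_{\varepsilon\log r}.
\]
For small $\varepsilon>0$ this has the form \eqref{eq:conical}, and so its curvature is bounded. It remains to verify b) of Lemma~\ref{lem:cone} for some small $\varepsilon$.

Suppose that, for a sequence $\varepsilon_i\to0$, there are complete geodesics $\gamma_i$ with both ends $\xi$. They miss the origin, since geodesics through the origin have antipodal ends. Let $r_i$ be the minimum of $r$ on $\gamma_i$, attained at time $0$. We may assume that $h_{\varepsilon_i\log r_i}$ converges to some $h_s$.

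Rescale lengths by $1/r_i$. The metrics converge smoothly, on compact sets away from the origin, to the cone over $h_s$. The $\gamma_i$ subconverge to a complete geodesic of this cone that misses the vertex. Its projection is a geodesic of $h_s$ of length $\pi$.

By \eqref{eq:radial}, along $\gamma_i$ we have
\[
\vartheta'=-(1+O(\varepsilon_i))\,\|\omega'\|_{h_{\varepsilon_i\log r}} .
\]
The metrics $h_s$ are uniformly equivalent. So the projection of the part of $\gamma_i$ after the rescaled time $T$ has length at most a constant times $\vartheta_i(T)$. This bound tends to $0$ if we let $i\to\infty$ and then $T\to\infty$. The same holds for negative times. Hence both ends of the limit geodesic are $\xi$, and $h_s$ has a loop at $\xi$ of length $\pi$. This contradicts the choice of the family.
\end{proof}

\section{Final remarks}\label{sec:final}
On a manifold of small aperture, quasi-convexity alone ensures that problem \eqref{eq:problem} has a solution and that steepest descent converges from every starting point. Theorems~\ref{th:free} and \ref{th:nonneg} do not involve the method, so they also bound the iterates of any other method that decreases every criterion.

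We have not determined the best constants for $n\geq3$. Without curvature assumptions, the threshold for the aperture lies between $1/(n-1)$ and $\pi/\sqrt{n-1}$. It therefore tends to zero, but its exact order is open. In nonnegative curvature the threshold equals $\pi/2$ for $n=2$ and lies in $[\pi/(2(n-1)),\pi/2)$ for $n\geq3$. We do not know whether in this case it is bounded below independently of $n$.

\end{document}
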